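\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf The sample complexity of semidefinite optimization layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semidefinite programs serve as layers of neural networks and as estimators of low-rank matrices. We determine, up to constant factors, how many samples are needed in the worst case to learn their parameters. Our main structural result is that one $n\times n$ trace minimization can evaluate any arithmetic circuit with $\lfloor n/4\rfloor^2$ squarings, of any depth, to any accuracy. The usual encoding, with one diagonal block per gate, fits only $O(n)$ gates. We use this to show that the largest VC dimension of a network with $W$ parameters and semidefinite units of sizes $n_1,\dots,n_L$ is $\Theta(W\sum_\ell n_\ell^2)$. A single fully trainable layer on $d\ge n^2$ inputs has VC dimension $\Theta(dn^4)$. We then turn to nuclear-norm regression and its rank-$r$ factorized form. Tuning the one regularization coefficient across instances has pseudo-dimension $\Theta(nr)$, and takes $\Theta((nr+\log\frac1\delta)/\epsilon^2)$ instances.
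\end{abstract}

\section{Introduction}

Optimization layers \cite{AK17,AAB19} let a neural network call a convex solver and learn the program that it solves. Semidefinite programs are among the richest such layers, and have been used, for example, to learn logical constraints \cite{WDWK19}. In its simplest form the layer maps an input $x\in\R^d$ to the $n\times n$ matrix
\begin{equation}\label{eq:layer}
X(x)=\argmin\{\ip{C}{X}\;:\;\cA X=b+\Theta x,\ X\succeq0\},
\end{equation}
where the objective $C$, the linear map $\cA$ and the coefficients $b,\Theta$ are learned. Diagonal matrices give linear programming layers. Nuclear-norm regression \cite{SRJ04,RFP10} is a close relative, in which the input is a dataset and the learned parameter is the regularization coefficient.

How many samples does it take to learn through such a layer? For ReLU networks the worst-case answer is known: $W$ parameters and $U$ units give VC dimension $\Theta(WU)$ \cite{BHLM19}. We are therefore asking how many ReLUs an $n\times n$ semidefinite constraint is worth. One candidate is $n$. The constraint bounds $n$ eigenvalues, and block-diagonal constructions fit only $O(n)$ nonlinearities into it. The other candidate is $n^2$, because the algebraic degree of the solution can be $2^{\Theta(n^2)}$ \cite{NRS10,FS18}. However, that degree counts complex solutions of the optimality equations, whereas a learner sees only the real, positive semidefinite one. To our knowledge no lower bound beyond $\Omega(Wn)$ was available.

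We show that the answer is $n^2$. The proof rests on a structural result about what the solution of one semidefinite program can compute. Our contributions are as follows.
\begin{itemize}
\item We show that an $n\times n$ trace minimization, with its input in the right-hand side, can evaluate any circuit with $\lfloor n/4\rfloor^2$ squarings to arbitrary accuracy (Theorem~\ref{thm:structure}). With $n^{2-o(1)}$ squarings the evaluation can be made exact.
\item We prove matching upper and lower bounds of $\Theta(W\sum_\ell n_\ell^2)$ on the VC dimension of networks of semidefinite units, for every $W$ and every list of sizes (Theorem~\ref{thm:network}).
\item We show that layer \eqref{eq:layer}, with all coefficients trainable and a linear readout, has VC dimension $\Theta(dn^4)$ when $d\ge n^2$ (Theorem~\ref{thm:layer}).
\item We extend the analysis to tuning the regularization of rank-$r$ matrix regression, where the pseudo-dimension is $\Theta(nr)$ (Theorem~\ref{thm:tuning}). The case $r=n$ is the convex nuclear-norm estimator.
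\end{itemize}

Two remarks clarify the scope of these results. First, the upper bounds make no assumption on norms or conditioning. The lower bounds use badly conditioned programs, so they do not exclude better guarantees under such assumptions. Second, the constructions that are tight up to constants use coefficients with exponentially many bits. For layer \eqref{eq:layer}, polynomially many bits suffice at the cost of a factor $n^{o(1)}$ (Remark~\ref{rem:bits}).

\medskip\noindent{\bf Main difficulties and ideas.}
Minimizing $\tr Y$ subject to $Y\succeq A^\top A$ computes the $\Theta(n^2)$ entries of $A^\top A$. We use these entries as gates, and feed each one back into $A$ through a linear equation. Two things can go wrong. An entry of $A^\top A$ is a sum of many products, so the gates interfere. Also, the solver may return a wrong value at one gate in order to make later gates cheaper. We place the gates so that every unwanted product involves a later gate, and we give each gate a scale far below the square of the previous scale. This makes the interference negligible. It also lets us construct a dual solution, by a form of backpropagation, which proves that the intended computation is the unique optimum.

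\subsection{Related work}

VC bounds for real-parameter classes are usually proved by counting the cells cut out by polynomials \cite{War68,GJ95}. Matching lower bounds usually store many labels in one parameter \cite{KS97,BMM98,BHLM19}. We use both methods. For sparse coding layers, generalization bounds are known under stability assumptions on the code \cite{MG13,SMA20}.

In hyperparameter tuning across instances \cite{GR17}, Balcan, Khodak, Sharma and Talwalkar \cite{BKST22} turn the optimality conditions of the ElasticNet into algebraic boundaries in parameter space. They obtain pseudo-dimension $O(p^2)$ for $p$ features, later sharpened to $\Theta(p)$ \cite{BNS23}. Le, Nguyen and Nguyen \cite{LNN26} treat general semialgebraic objectives by quantifier elimination. Our upper bounds also derive boundaries from optimality conditions. No closed form is available here, so we use the deformation and critical point method of real algebraic geometry \cite{BPR96}. These upper bounds are applications of known techniques, and the main novelty is in the lower bounds. Exponentially long regularization paths are known for the SVM and the Lasso \cite{GJM12,MY12}. Embedding the Lasso in diagonal $n\times n$ matrices gives only $2^{O(n)}$ pieces.

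Tarasov and Vyalyi \cite{TV08} encode arithmetic circuits in semidefinite programs, with separate constraints for each gate. Our placement of gates adapts two ideas for extracting many independent products from one matrix product. The approximate version follows Strassen's degeneration argument \cite{Str87}. The exact version uses progression-free sets, as Ruzsa and Szemer\'edi do \cite{Beh46,RS78}. In those works the products do not depend on one another. Here they are composed sequentially, and the composition must be optimal for a convex program. Proving a relaxation tight by perturbing a positive definite multiplier is a known method \cite{CAPT22}.

\section{Preliminaries and the Structural Theorem}

Let $\Sym^n$ be the space of real symmetric $n\times n$ matrices. We write $\ip{A}{B}=\tr(A^\top B)$, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Appendix~\ref{app:classic} states the classical results that we use.

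\begin{definition}[Semidefinite network]\label{def:net}
A network has a parameter $\theta\in\R^W$, an input $x$ from an arbitrary set, and $L$ units. Unit $\ell$ outputs a solution $X_\ell\in\Sym^{n_\ell}$ of a convex program
\[
\min\{\tfrac12\ip{X}{\cQ X}+\ip CX\;:\;\cA X=b,\ X\succeq 0\}
\]
with at most $n_\ell^2$ equations. For each fixed $x$, the entries of $\cQ,C,\cA,b$ are polynomials of degree at most $\Delta\ge1$ in $\theta,X_1,\dots,X_{\ell-1}$. The \emph{score} is a polynomial of degree at most $\Delta$ in $\theta,X_1,\dots,X_L$, which may also depend on $x$.

A \emph{run} is a tuple $(X_1,\dots,X_L)$ in which every unit satisfies its Karush--Kuhn--Tucker (KKT) conditions. That is, $X_\ell$ is feasible, and for some $y$ the matrix $S=\cQ X_\ell+C-\cA^*y$ satisfies $S\succeq0$ and $\ip S{X_\ell}=0$. The network labels $x$ positive if some run has positive score.
\end{definition}

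\noindent If every program is strictly feasible and has a unique solution, there is exactly one run. This holds for all parameters and inputs used in our lower bounds for networks, so tie-breaking plays no role in them. A ReLU is the unit $\min\{\frac12X^2-vX:X\ge0\}$ of size one. Trainable affine maps between units correspond to $\Delta=2$.

\begin{definition}[Circuit]
A circuit with input $u\in\R^d$ and $m$ gates computes
\begin{equation}\label{eq:circuit}
z_t=b_t(u)+\sum_{s<t}c_{ts}g_s,\qquad g_t=z_t^2\qquad(t=1,\dots,m),
\end{equation}
where each $b_t$ is affine and each $c_{ts}$ is a real number.
\end{definition}

\noindent Linear operations are free. A product costs two gates, since $4ab=(a+b)^2-(a-b)^2$.

\subsection{Evaluating a circuit inside one matrix}

Fix integers $\rho,q\ge1$ and $n\ge2(\rho+q)$. We place the gates in a $\rho\times(n-\rho)$ matrix. Its rows are indexed by $[\rho]$, and its columns by consecutive integers starting from $1-q$. Give the gates distinct \emph{slots} $(k_t,a_t)\in[\rho]\times[q]$ with $a_1\le\dots\le a_m$, and put
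\[
i_t=k_t-a_t,\qquad j_t=k_t+a_t,\qquad E_t=e_{k_t}(e_{i_t}+e_{j_t})^\top .
\]
Thus gate $t$ occupies the two entries of row $k_t$ at distance $a_t$ from column $k_t$. A set of integers is \emph{progression-free} if it contains no nontrivial three-term arithmetic progression. Let $\beta(q)$ be the largest size of such a set in $(q/2,q]$. Behrend's theorem \cite{Beh46} gives $\beta(q)\ge q\,2^{-O(\sqrt{\log q})}$.

\begin{lemma}\label{lem:layout}
The matrices $E_t$ have disjoint supports. Let $A=\sum_t v_tE_t$.
\begin{enumerate}
\item $(A^\top A)_{i_tj_t}-v_t^2$ is a sum of fewer than $\rho$ products $v_sv_{s'}$, each with $s'>t$.
\item If all the $a_t$ lie in a progression-free subset of $(q/2,q]$, then $(A^\top A)_{i_tj_t}=v_t^2$.
\end{enumerate}
\end{lemma}

\noindent The short proof is in Appendix~\ref{app:layout}. All our lower bounds follow from the next theorem.

\begin{theorem}\label{thm:structure}
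Let $n\ge2(\rho+q)$. Take a circuit with $m\le\rho q$ gates, a compact set $\cU\subset\R^d$ and $\gamma>0$. There are linear functionals $\hat g_1,\dots,\hat g_m$ on $\Sym^n$ and affine spaces $\cV_u=\{X\in\Sym^n:\cA X=b(u)\}$ with the following properties. The map $b$ is affine, and there are at most $n^2$ equations, one of which is $X_{11}=1$. For each $u\in\cU$ there is a positive semidefinite $X(u)\in\cV_u$ of rank $\rho$ such that:
\begin{itemize}
\item[(i)] $|\hat g_t(X(u))-g_t(u)|\le\gamma$ for all $t$.
\item[(ii)] For some $p=p(u)\in\R^d$, all $u'\in\R^d$ and all $X\in\cV_{u'}$,
\[
\|X\|_*\ge\|X(u)\|_*+\ip p{u'-u},
\]
with equality only if $X=X(u)$. In particular, $X(u)$ is the unique solution of $\min\{\tr X:X\in\cV_u,\ X\succeq0\}$. This program is strictly feasible.
\item[(iii)] Suppose $d=1$, $z_1=u$, the other $b_t$ are constant, and $\cU\subset[\frac12,\infty)$. Then $p>0$, and there is a linear functional $\hat u$ that equals $u'$ on $\cV_{u'}$ for every $u'$.
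\end{itemize}
If $m\le\rho\beta(q)$, the same holds with $\gamma=0$. In that case let $M\ge1$ be an integer bounding all $|c_{ts}|$ and all $|z_t|$ on $\cU$. For a rational circuit, the coefficients of the program have only $O(m\log(4mM))$ more bits than those of the circuit.
\end{theorem}

\begin{proof}
For $\varepsilon\in[-1,1]^m$, let $z(u,\varepsilon)$ and $g(u,\varepsilon)$ be the values produced by \eqref{eq:circuit} when $g_t=z_t^2$ is replaced by $g_t=z_t^2+\varepsilon_t$. These are polynomials in $(u,\varepsilon)$. Let $M\ge1$ bound all $|c_{ts}|$, and all $|z_t|$ on $\cU\times[-1,1]^m$. Take
\[
0<\eta\le\min\Big\{\frac1{\rho M^2},\frac1{4m^2M}\Big\},\qquad\alpha_1=\eta,\qquad\alpha_{t+1}=\eta\alpha_t^2 .
\]
Then $\alpha_t\le\eta$ for all $t$, and $\alpha_t\le\eta\alpha_s^2$ whenever $t>s$. Let $\cV_u$ consist of the symmetric matrices
\[
X=\begin{pmatrix}I_\rho&A\\A^\top&Y\end{pmatrix}
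\quad\text{with}\quad
A=\sum_t\alpha_t\Big(b_t(u)+\sum_{s<t}c_{ts}\hat g_s(X)\Big)E_t,
\qquad \hat g_s(X)=\frac{Y_{i_sj_s}}{\alpha_s^2}.
\]
This is a system of at most $n^2$ linear equations, whose right-hand side is affine in $u$. Fix $u\in\cU$.

\smallskip{\it A feasible point of rank $\rho$.}
Let $A(\varepsilon)=\sum_t\alpha_tz_t(u,\varepsilon)E_t$. Consider the continuous map $\varepsilon\mapsto\varepsilon'$ given by
\[
\varepsilon'_t=\alpha_t^{-2}\big(A(\varepsilon)^\top A(\varepsilon)\big)_{i_tj_t}-z_t(u,\varepsilon)^2 .
\]
For $s'>t$ we have $\alpha_s\alpha_{s'}\le\eta\alpha_t^2$, so Lemma~\ref{lem:layout} gives $|\varepsilon'_t|\le\rho\eta M^2\le1$. By Brouwer's theorem there is a fixed point $\varepsilon$, and it satisfies $\|\varepsilon\|_\infty\le\rho\eta M^2$. Write $z=z(u,\varepsilon)$ and $A_0=A(\varepsilon)$, and set
\[
X(u)=\begin{pmatrix}I&A_0\\A_0^\top&A_0^\top A_0\end{pmatrix}.
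\]
This matrix is positive semidefinite of rank $\rho$. The fixed point equation says that $\hat g_t(X(u))=g_t(u,\varepsilon)$, and hence $X(u)\in\cV_u$. By uniform continuity of $g$, (i) holds on all of $\cU$ once $\eta$ is small enough. The diagonal of $Y$ is unconstrained, so adding $I$ to that block gives a strictly feasible point. Finally, $\|A_0\|_F^2\le2m\eta^2M^2\le\frac14$.

\smallskip{\it A dual solution.}
For $\mu\in\R^m$ with $\|\mu\|_1\le\frac12$, define
\[
\Lambda=I+\tfrac12\sum_t\mu_t\big(e_{i_t}e_{j_t}^\top+e_{j_t}e_{i_t}^\top\big),\qquad
\pi_t=2\alpha_t\ip{A_0\Lambda}{E_t}.
\]
Then $\|\Lambda-I\|\le\frac14$, and $|\pi_t|\le2\alpha_t\cdot\frac12\cdot\frac54\cdot\sqrt2\le2\alpha_t$. The map $\mu\mapsto\mu'$ with $\mu'_s=\alpha_s^{-2}\sum_{t>s}c_{ts}\pi_t$ is continuous, and $\|\mu'\|_1\le2m^2M\eta\le\frac12$. By Brouwer's theorem again, we may fix $\mu$ so that
\begin{equation}\label{eq:back}
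\mu_s\alpha_s^2=\sum_{t>s}c_{ts}\pi_t\qquad\text{for all }s.
\end{equation}
Let $Z=\binom{-A_0}{I}$ and $S=Z\Lambda Z^\top$. Then $X(u)Z=0$, $S\succeq0$, and $\|S\|\le(\frac54)^2<2$.

Take any $X\in\cV_{u'}$. Let $\delta A$, $\delta Y$ and $\delta g_s$ denote the changes in $A$, $Y$ and $\hat g_s$ from $X(u)$ to $X$, and let $\delta b_t=b_t(u')-b_t(u)$. Then
\begin{align*}
\ip SX&=\ip{\Lambda}{Z^\top(X-X(u))Z}=\ip\Lambda{\delta Y}-2\ip{A_0\Lambda}{\delta A}\\
&=\tr\delta Y+\sum_s\mu_s\alpha_s^2\,\delta g_s-\sum_t\pi_t\Big(\delta b_t+\sum_{s<t}c_{ts}\,\delta g_s\Big).
\end{align*}
By \eqref{eq:back}, the terms in $\delta g_s$ cancel. With $p=\sum_t\pi_t\nabla b_t$ we obtain
\begin{equation}\label{eq:gap}
\ip SX=\tr X-\tr X(u)-\ip p{u'-u}.
\end{equation}

\smallskip{\it Optimality and uniqueness.}
Write $X=X_+-X_-$ for the decomposition into positive and negative parts. Since $\|X\|_*=\tr X+2\tr X_-$, equation \eqref{eq:gap} gives
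\[
\|X\|_*-\|X(u)\|_*-\ip p{u'-u}=\ip S{X_+}+\ip{2I-S}{X_-}\ge0 .
\]
Suppose equality holds. As $2I-S\succ0$, we get $X_-=0$ and $\ip SX=0$. As $\Lambda\succ0$, this forces $XZ=0$. The two block rows of this equation read $A=A_0$ and $Y=A^\top A_0$, so $X=X(u)$. This proves (ii).

For (iii), take $\hat u(X)=A_{k_1i_1}/\alpha_1$. We have $\ip{E_1\Lambda}{E_1}\ge\frac32$. For $t>1$ we have $|\ip{E_t\Lambda}{E_1}|\le\frac52$ and $\alpha_t\le\eta\alpha_1$. Using $\eta\le1/(4mM)$,
\[
p=\pi_1\ge\alpha_1^2(3u-5mM\eta)\ge\alpha_1^2\big(\tfrac32-\tfrac54\big)>0 .
\]

\smallskip{\it Exact evaluation.}
If $m\le\rho\beta(q)$, choose the slots as in part 2 of Lemma~\ref{lem:layout}. Take $M$ as in the statement, $\eta=1/(4mM)$ and $\alpha_t=\eta^t$. Now $\varepsilon=0$ is a fixed point, so (i) holds with $\gamma=0$, and again $\|A_0\|_F^2\le\frac14$. For $A=\sum_tv_tE_t$ the lemma gives $\ip{\Lambda}{A^\top A}=\sum_t(2+\mu_t)v_t^2$. Differentiating in $v_t$ shows that $\pi_t=(4+2\mu_t)\alpha_t^2z_t$. Hence $\|\mu'\|_1\le5m^2M^2\eta^2\le\frac12$, and the rest of the proof is unchanged. Each nonzero coefficient of the program is $\pm1$ or $\pm$ a coefficient of the circuit, multiplied by $\eta^j$ for some $|j|\le2m$. This gives the bound on the number of bits.
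\end{proof}

\section{Learning with Semidefinite Layers}\label{sec:layers}

We now convert gates into labels. For $0<\zeta\le1$, call the two maps
\[
v\mapsto\tfrac2\zeta(v^2-1)\qquad\text{and}\qquad v\mapsto\tfrac2\zeta(|v|-1)
\]
\emph{$\zeta$-folds}. The first costs one gate and the second costs one ReLU. A sequence of $T$ folds reads $T$ labels out of one real number.

\begin{lemma}\label{lem:fold}
Let $\phi_1,\dots,\phi_T$ be $\zeta$-folds and let $s\in\{\pm1\}^T$. There is a $u_0$ with $|u_0-1|\le\zeta$ whose iterates $u_t=\phi_t(u_{t-1})$ satisfy $|u_t-s_t|\le\zeta$ for all $t\in[T]$.
\end{lemma}
\begin{proof}
A point $w\in[-2,2]$ has preimages $\pm\sqrt{1+\zeta w/2}$ under the first fold, and $\pm(1+\zeta w/2)$ under the second. These are within $\zeta$ of $\pm1$, so they lie in $[-2,2]$. Start from $u_T=s_T$ and choose preimages with the required signs.
\end{proof}

\subsection{Networks of semidefinite units}

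Our main result says that a unit of size $n$ is worth $\Theta(n^2)$ ReLUs.

\begin{theorem}\label{thm:network}
Every semidefinite network has VC dimension $O\big(W\log(\Delta+1)\sum_\ell n_\ell^2\big)$. Conversely, for all $W,n_1,\dots,n_L\ge1$ there is a network with $\Delta=1$ and VC dimension at least $\frac1{49}W\sum_\ell n_\ell^2$.
\end{theorem}
\begin{proof}[Proof sketch]
The KKT conditions form a polynomial system in $K=O(\sum_\ell n_\ell^2)$ unknowns. After a deformation, the label of an input can change only where one polynomial in $\theta$, of degree $(\Delta+1)^{O(K)}$, vanishes. Counting the cells cut out by these polynomials gives the upper bound. For the lower bound, Theorem~\ref{thm:structure} lets unit $\ell$ apply $\Omega(n_\ell^2)$ folds. By Lemma~\ref{lem:fold}, each parameter then stores $\Omega(\sum_\ell n_\ell^2)$ labels. The full proof is in Appendix~\ref{app:layers}.
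\end{proof}

\noindent For constant $\Delta$, Theorem~\ref{thm:classic} now shows that the worst-case sample complexity of agnostic learning is $\Theta\big((W\sum_\ell n_\ell^2+\log\frac1\delta)/\epsilon^2\big)$.

\subsection{A fully trainable layer}

The lower bound of Theorem~\ref{thm:network} chooses the architecture. The standard architecture, in which every coefficient of \eqref{eq:layer} is learned, also attains the upper bound. Let $\mathcal H_{n,d}$ be the class of classifiers that label $x\in\R^d$ positive when $\ip R{X(x)}>0$. Here $R,C,\cA,b,\Theta$ are arbitrary, there are $n^2$ equations, and degenerate cases are resolved as in Definition~\ref{def:net}.

\begin{theorem}\label{thm:layer}
For $n\ge12$ and $d\ge n^2$, the VC dimension of $\mathcal H_{n,d}$ is $\Theta(dn^4)$. The lower bound holds even with $C=I$.
\end{theorem}

\noindent The class has $\Theta(dn^2)$ parameters, so counting parameters underestimates its VC dimension by a factor of $n^2$. The proof is in Appendix~\ref{app:layers}.

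\begin{remark}\label{rem:bits}
If all coefficients are restricted to rationals with $O(n^2\log n)$ bits, the VC dimension is still at least $dn^4\,2^{-O(\sqrt{\log n})}$. This uses the exact version of Theorem~\ref{thm:structure}, and is also proved in Appendix~\ref{app:layers}.
\end{remark}

\section{Extension to Tuning Low-Rank Regression}\label{sec:tuning}

A problem instance $P$ consists of a training set and a validation set, each made of pairs $(D_j,y_j)\in\R^{n\times n}\times\R$. Given a rank bound $r\le n$ and a coefficient $\lambda>0$, the estimator is $B=UV^\top$, where $U,V\in\R^{n\times r}$ minimize the training objective
\begin{equation}\label{eq:mf}
\frac12\sum_j\big(y_j-\ip{D_j}{UV^\top}\big)^2+\frac\lambda2\big(\|U\|_F^2+\|V\|_F^2\big).
\end{equation}
Equivalently, $B$ minimizes $\frac12\sum_j(y_j-\ip{D_j}B)^2+\lambda\|B\|_*$ over matrices of rank at most $r$ \cite{SRJ04,RFP10}. The loss $\ell(\lambda,P)$ is the mean squared validation error, truncated at $1$. If there are several minimizers, we take the largest loss. A tuning algorithm sees independent instances from an unknown distribution. With probability $1-\delta$, it must return a $\lambda$ whose expected loss is within $\epsilon$ of the infimum.

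\begin{theorem}\label{thm:tuning}
For $n\ge4$ and $1\le r\le n$, the class $\{\ell(\lambda,\cdot):\lambda>0\}$ has pseudo-dimension $\Theta(nr)$. For $\epsilon,\delta<1/128$, the number of instances that is necessary and sufficient for tuning is $\Theta\big((nr+\log\frac1\delta)/\epsilon^2\big)$.
\end{theorem}
\begin{proof}[Proof sketch]
The upper bound applies the counting argument of Theorem~\ref{thm:network} to the $2nr$ entries of $U$ and $V$. For the lower bound, heavily weighted training examples enforce the equations of Theorem~\ref{thm:structure}, while leaving the circuit input $u$ free. One more example pulls $u$ upward, and by part (iii) the nuclear norm pulls it downward. Thus $\lambda$ selects the input. A validation example reads one gate. The full proof is in Appendix~\ref{app:tuning}.
\end{proof}

\noindent{\it Discussion.} The pseudo-dimension for this single scalar has the same order as the number of degrees of freedom of the estimated matrix. The theorem also bears on regularization paths. Suppose $T$ instances are shattered, and sort the $2^T$ values of $\lambda$ that shatter them. Consecutive values differ on some instance. So on one instance the validation loss crosses a fixed level at least $(2^T-1)/T$ times. For the convex estimator this number is $2^{\Omega(n^2)}$, although the solution has only $n$ singular values.

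\section{Conclusions and Future Work}

One semidefinite constraint of size $n$ can carry out $\Theta(n^2)$ sequential squarings. This determines the worst-case sample complexity of semidefinite networks and of tuning low-rank regression. We do not know whether the factor $2^{O(\sqrt{\log n})}$ in Remark~\ref{rem:bits} can be removed for coefficients of polynomial length. Our regression instances use general linear measurements, and the pseudo-dimension for matrix completion, where each measurement is one entry, remains open. It would also be useful to know how the capacity falls as the programs become well conditioned.

\appendix
\section*{Appendix}

\section{Classical results}\label{app:classic}

A class of real functions \emph{shatters} $x_1,\dots,x_N$ if there are thresholds $\tau_i$ such that all $2^N$ patterns $(\mathbb I\{h(x_i)>\tau_i\})_{i\le N}$ occur. Its \emph{pseudo-dimension} is the largest such $N$. For binary classes this is the VC dimension. Given a shattered set, we fix one parameter for each pattern and call these $2^N$ parameters the \emph{witnesses}.

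\begin{theorem}[\cite{LLS01}; {\cite[Theorem 5.2]{AB99}}]\label{thm:classic}
For a class of $[0,1]$-valued losses of pseudo-dimension $N$, a sample of size $O((N+\log\frac1\delta)/\epsilon^2)$ suffices to achieve excess loss $\epsilon$ with probability $1-\delta$. For $\epsilon,\delta<1/64$, agnostically learning a binary class of VC dimension $N\ge1$ requires $\Omega((N+\log\frac1\delta)/\epsilon^2)$ examples.
\end{theorem}

\begin{theorem}[\cite{War68}]\label{thm:warren}
Given $N\ge W$ polynomials of degree at most $D$ on $\R^W$, the set where none of them vanishes has at most $2(4eDN/W)^W$ connected components.
\end{theorem}

\section{Proof of Lemma~\ref{lem:layout}}\label{app:layout}

The entry $(k,c)$ can belong only to the gate with slot $(k,|c-k|)$, so the supports are disjoint. In the sum $(A^\top A)_{i_tj_t}=\sum_kA_{ki_t}A_{kj_t}$, row $k_t$ contributes $v_t^2$. For another row $k$, put $a'=|i_t-k|$ and $a''=|j_t-k|$. Then $\max\{a',a''\}=a_t+|k-k_t|>a_t$. So one of the two factors is zero or belongs to a gate $s'>t$. This proves part 1.

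For part 2, a nonzero contribution from row $k$ requires both $a'$ and $a''$ to lie in the progression-free set. If $i_t<k<j_t$, then $a'+a''=2a_t$ and $a'\ne a''$, which is excluded. Otherwise $|a'-a''|=2a_t>q$, which is impossible for two numbers in $(q/2,q]$.\qed

\section{Lemmas and proofs for Section~\ref{sec:layers}}\label{app:layers}

We begin with the counting lemma behind all our upper bounds. Let $\kappa\ge2$ be even. Call a polynomial $G$ in $(\theta,w)\in\R^W\times\R^K$ \emph{$\kappa$-regular} if $G=\sum_jw_j^\kappa+H$, where $H$ has total degree less than $\kappa$. Such a $G$ tends to infinity with $w$, uniformly for bounded $\theta$. Hence $\min_wG(\theta,w)$ is attained and is continuous in $\theta$.

\begin{lemma}\label{lem:count}
For $i\in[N]$, let $G_i,G_i'$ be $\kappa$-regular and let $v_i(\theta)=\min_wG_i(\theta,w)-\min_wG_i'(\theta,w)$. Suppose that for every $s\in\{\pm1\}^N$ there is a $\theta_s$ with $s_iv_i(\theta_s)>0$ for all $i$. Then $N=O(WK\log\kappa)$.
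\end{lemma}
\begin{proof}
Let $G=\sum_jw_j^\kappa+H$ be $\kappa$-regular. Every minimizer $w$ satisfies $w_j^{\kappa-1}=-\frac1\kappa\partial_{w_j}H$, and the right side has total degree at most $\kappa-2$. Let $\mathbf m(w)$ be the vector of the $(\kappa-1)^K$ monomials in $w$ whose exponents are all at most $\kappa-2$.

Multiply an entry of $\mathbf m(w)$ by $G$, and repeatedly replace a factor $w_j^{\kappa-1}$ using the identity above. Each replacement turns a monomial into monomials of smaller total degree, so the process stops. We obtain a matrix $J(\theta)$ of polynomials of degree at most $(K+1)\kappa$ such that
\[
G(\theta,w)\,\mathbf m(w)=J(\theta)\,\mathbf m(w)\qquad\text{at every minimizer }w .
\]
One entry of $\mathbf m(w)$ is $1$, so $\min_wG(\theta,w)$ is an eigenvalue of $J(\theta)$.

Let $J_i,J_i'$ be these matrices for $G_i,G_i'$. Then $v_i(\theta)$ is an eigenvalue of $J_i\otimes I-I\otimes J_i'$. The characteristic polynomial $\chi_i(\theta,c)$ of this matrix is monic in $c$, and has degree at most $D=(K+1)\kappa^{2K+1}$ in $\theta$. Choose $c>0$ smaller than every $|v_i(\theta_s)|$, and such that every $\chi_i(\theta_s,c)$ is nonzero. The second requirement excludes only finitely many values.

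If $s_i\ne s_i'$, then every path from $\theta_s$ to $\theta_{s'}$ contains a point where $v_i=c$, and $\chi_i(\cdot,c)$ vanishes there. So the $2^N$ points $\theta_s$ lie in different components of the open set where no $\chi_i(\cdot,c)$ vanishes. If $N\ge W$, Theorem~\ref{thm:warren} gives $2^{N/W}\le8eD\,N/W$. Therefore $N/W=O(\log D)=O(K\log\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
{\it Upper bound.} For each unit, introduce square matrices $U,V$ and a multiplier $y$. An input $x$ is labeled positive exactly when the equations
\[
X_\ell=UU^\top,\qquad\cA X_\ell=b,\qquad\cQ X_\ell+C-\cA^*y=VV^\top,\qquad\ip{X_\ell}{VV^\top}=0
\]
for all units, together with $\xi^2\cdot\text{score}=1$, have a real solution. Collect the $K\le4\sum_\ell n_\ell^2+1$ unknowns in $w$. Let $F_x(\theta,w)\ge0$ be the sum of the squared residuals. It has degree at most $2\Delta+4$. Put $\kappa=2\Delta+6$.

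Suppose $x_1,\dots,x_N$ are shattered. For each witness $\theta$ and each $x_i$ that it labels positive, fix a zero of $F_{x_i}(\theta,\cdot)$. Choose $R_0$ larger than $\sum_jw_j^\kappa$ at all these zeros, and set
\[
G_i=\sum_jw_j^\kappa+\Gamma F_{x_i}-R_0,\qquad G_i'=\sum_jw_j^\kappa .
\]
Note that $\min_wG_i'=0$. If a witness labels $x_i$ positive, then $\min_wG_i<0$. Otherwise $F_{x_i}$ has a positive minimum on the compact set $\{\sum_jw_j^\kappa\le R_0+1\}$, and $G_i>1$ outside that set. In this case $\min_wG_i>0$ once $\Gamma$ is large. There are finitely many witnesses, so one $\Gamma$ works for all. Lemma~\ref{lem:count} gives $N=O(WK\log\kappa)$.

\smallskip{\it Lower bound.} Let $\zeta=\frac12$. Each unit receives a scalar $v$, applies $m_\ell$ folds to it, and passes the last iterate to the next unit.

If $n_\ell\ge4$, let $m_\ell=\lfloor n_\ell/4\rfloor^2$. Use the trace minimization of Theorem~\ref{thm:structure}, with $\rho=q=\lfloor n_\ell/4\rfloor$ and $\cU=[-2,2]$, for the circuit
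\begin{equation}\label{eq:foldcircuit}
z_1=v,\qquad z_{t+1}=\tfrac2\zeta(g_t-1).
\end{equation}
The computed iterates are $\frac2\zeta(\hat g_t(X_\ell)-1)$.

If $n_\ell\le3$, let $m_\ell=1$, and let the unit minimize $\frac12\|X\|_F^2-v\tr X$ over $X\succeq0$. Then $X_\ell=\max\{v,0\}I$, so $|v|=2(X_\ell)_{11}-v$. This gives one fold.

In both cases $m_\ell\ge n_\ell^2/49$. Let $T=\sum_\ell m_\ell$. On input $(i,t)\in[W]\times[T]$, the first unit receives $\theta_i$, and the score is the $t$-th computed iterate. For a fixed input, all these quantities are affine in $\theta$ and the $X_\ell$, so $\Delta=1$.

Lemma~\ref{lem:fold} provides one starting point for each $s\in\{\pm1\}^T$, whose exact iterates are within $\frac12$ of the $s_t$. The folds are continuous and there are finitely many starting points. So when the accuracy $\gamma$ is small enough, the computed iterates stay within $\frac14$ of the exact ones. In particular they stay in $\cU$ and have signs $s_t$. Choosing each $\theta_i$ separately shatters $[W]\times[T]$.
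\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:layer}]
The class is a network with one unit, $W=O(n^4+dn^2)=O(dn^2)$ and $\Delta=2$. So the upper bound follows from Theorem~\ref{thm:network}.

For the lower bound, let $T=\big\lfloor\lfloor n/4\rfloor^2/5\big\rfloor\ge1$. Split the input as $(x,x',x'')\in\R^{d-2T}\times\R^T\times\R^T$, and let $\cU$ be the set of all triples $(e_i,e_j,e_t)$. Fix any labels $s_{ijt}\in\{\pm1\}$. For each $(i,j)$, let $\theta_{ij}$ be the starting point that Lemma~\ref{lem:fold} gives for $(s_{ijt})_{t\le T}$, using squaring folds with $\zeta=\frac14$. Consider the circuit
\[
u_0=\sum_{j=1}^Tx'_j\Big(\sum_i\theta_{ij}x_i\Big),\qquad u_t=8(u_{t-1}^2-1),\qquad\text{output}=\sum_{t=1}^Tx''_tu_t .
\]
It has $2T+T+2T\le\lfloor n/4\rfloor^2$ gates, and its output is a linear combination of the last $2T$ of them. On $(e_i,e_j,e_t)$ the output is within $\frac14$ of $s_{ijt}$. Theorem~\ref{thm:structure}, with small $\gamma$, gives a member of $\mathcal H_{n,d}$ with $C=I$ that realizes the labels. So $\cU$ is shattered, and $|\cU|=(d-2T)T^2=\Omega(dn^4)$.
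\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:bits}]
Use the same circuit with $q=\lfloor n/4\rfloor$ and $T=\lfloor q\beta(q)/5\rfloor$. The fold is $32$-Lipschitz on $[-2,2]$. So rounding each $\theta_{ij}$ to within $\frac14\cdot32^{-T}$, which takes $O(T)$ bits, moves every iterate by at most $\frac14$. The output keeps its sign, and we may take $M=O(1)$. The exact version of Theorem~\ref{thm:structure} then gives coefficients with $O(n^2\log n)$ bits. The shattered set has $(d-2T)T^2\ge dn^42^{-O(\sqrt{\log n})}$ points.
\end{proof}

\section{Proofs for Section~\ref{sec:tuning}}\label{app:tuning}

\begin{proof}[Proof of Theorem~\ref{thm:tuning}]
{\it Upper bounds.} Suppose $P_1,\dots,P_N$ are shattered with thresholds $\tau_i$. After raising the thresholds slightly, we may assume that $\ell(\lambda,P_i)\ne\tau_i$ at every witness $\lambda$. Each $\tau_i$ is below $1$, so truncation does not affect the comparisons.

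Let $w=(w_0,U,V)\in\R^{2nr+1}$, and let $\val_i(w)$ be the validation error of $UV^\top$ on $P_i$. Choose $R_0$ larger than $\|U\|_F^2+\|V\|_F^2$ for every minimizer of \eqref{eq:mf}, over all $P_i$ and all witnesses. Let $f_i(\lambda,w)$ be objective \eqref{eq:mf} for $P_i$, plus $(\|w\|_2^2-R_0)^2$. At a witness, the minimizers of $f_i$ project exactly onto those of \eqref{eq:mf}, and $f_i$ grows at least like $\|w\|_2^4$. For $\omega>0$ put
\[
f_i^\omega=f_i-\omega(\val_i-\tau_i).
\]
Since $\val_i$ has degree at most $4$, this function also tends to infinity with $w$ when $\omega$ is small.

Fix a witness $\lambda$. If $\ell(\lambda,P_i)>\tau_i$, then some minimizer of $f_i$ has $\val_i>\tau_i$, so $\min f_i^\omega<\min f_i$. If $\ell(\lambda,P_i)<\tau_i$, then the closed set $\{\val_i\ge\tau_i\}$ contains no minimizer of $f_i$. On that set $f_i-\min f_i\ge c(1+\|w\|_2^4)$ for some $c>0$, and so $f_i^\omega>\min f_i$ there for small $\omega$. The same inequality is immediate outside the set. Hence $\min f_i^\omega>\min f_i$.

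Fix an $\omega$ that works for all $i$ and all witnesses. The polynomials
\[
G_i=\sum_jw_j^6+\Gamma f_i,\qquad G_i'=\sum_jw_j^6+\Gamma f_i^\omega
\]
are $6$-regular. At each witness, $\Gamma^{-1}\min G_i\to\min f_i$ and $\Gamma^{-1}\min G_i'\to\min f_i^\omega$ as $\Gamma\to\infty$. So for large $\Gamma$, the difference $\min G_i-\min G_i'$ has the sign of $\ell(\lambda,P_i)-\tau_i$. Lemma~\ref{lem:count} with $W=1$ gives $N=O(nr)$. The upper bound on the number of instances follows from Theorem~\ref{thm:classic}.

\smallskip{\it Selecting the circuit input with $\lambda$.} Let $q=\lfloor n/4\rfloor$, $\rho=\min\{r,q\}$ and $T=\rho q\ge nr/49$. Fix $0<\zeta\le\frac14$. For $s\in\{\pm1\}^T$, let $u_s\in[\frac34,\frac54]$ be the starting point from Lemma~\ref{lem:fold} for $T$ squaring folds. Apply Theorem~\ref{thm:structure} to circuit \eqref{eq:foldcircuit} with $T$ gates, $\cU=\{u_s\}$ and $\gamma=\zeta^2/2$. Choose matrices $R_t$ with $\ip{R_t}X=\frac2\zeta(\hat g_t(X)-X_{11})$ on $\Sym^n$. Then
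\[
|\ip{R_t}{X(u_s)}-s_t|\le2\zeta .
\]
Let $\cV=\bigcup_{u\in\R}\cV_u$, which is an affine subspace of $\R^{n\times n}$. By part (iii), the number $\lambda_s=(2-u_s)/p(u_s)$ is positive. For $B\in\cV$, convexity and part (ii) give
\begin{align*}
\tfrac12(2-\hat u(B))^2&\ge\tfrac12(2-u_s)^2-(2-u_s)(\hat u(B)-u_s),\\
\lambda_s\|B\|_*&\ge\lambda_s\|X(u_s)\|_*+(2-u_s)(\hat u(B)-u_s).
\end{align*}
The second inequality is strict unless $B=X(u_s)$. So $X(u_s)$ is the unique minimizer over $\cV$ of
\[
\Phi_s(B)=\tfrac12(2-\hat u(B))^2+\lambda_s\|B\|_* .
\]

\smallskip{\it The instances.} Write $\cV=\{B:\ip{D_j}B=y_j\text{ for all }j\ge1\}$, and extend $\hat u$ to all matrices as $\ip{D_0}B$. The training set consists of $(D_0,2)$ and the pairs $(\Gamma D_j,\Gamma y_j)$. At $\lambda_s$ the training objective is
\[
\Phi_s(B)+\frac{\Gamma^2}2\sum_{j\ge1}(y_j-\ip{D_j}B)^2 .
\]
The matrix $X(u_s)$ has rank $\rho\le r$, so every minimizer has value at most $\Phi_s(X(u_s))$. The minimizers are therefore bounded as $\Gamma\to\infty$. Each of their limit points lies in $\cV$ and minimizes $\Phi_s$ there, so it equals $X(u_s)$. Thus we can fix $\Gamma$ so that, for all $s$ and $t$, every minimizer $B$ at $\lambda_s$ satisfies $|\ip{R_t}B-s_t|\le3\zeta$.

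For $t\in[T]$ and $\sigma\in\{\pm1\}$, let $P_{t,\sigma}$ have this training set and the single validation example $(R_t,\sigma)$. Then
\begin{equation}\label{eq:losses}
\ell(\lambda_s,P_{t,\sigma})\le9\zeta^2\ \text{ if }\sigma=s_t,\qquad
\ell(\lambda_s,P_{t,\sigma})=1\ \text{ otherwise.}
\end{equation}
So $P_{1,1},\dots,P_{T,1}$ are shattered with thresholds $\frac34$, and the pseudo-dimension is at least $nr/49$.

\smallskip{\it Lower bound on the number of instances.} Take $\zeta$ with $9\zeta^2\le\epsilon$. For each $\lambda>0$, fix a minimizer $B_\lambda$ for the common training set. Let $h_\lambda(t)=1$ if $\ip{R_t}{B_\lambda}\ge0$, and $h_\lambda(t)=-1$ otherwise. Then $\ell(\lambda,P_{t,\sigma})\ge\mathbb I\{\sigma\ne h_\lambda(t)\}$ for every $\lambda$.

Given labeled examples $(t,\sigma)$ from any distribution on $[T]\times\{\pm1\}$, run a tuning algorithm on the instances $P_{t,\sigma}$ and output $h_\lambda$. By \eqref{eq:losses}, the infimum of the expected tuning loss exceeds the error of the best labeling of $[T]$ by at most $\epsilon$. So with probability $1-\delta$, the labeling $h_\lambda$ has excess error at most $2\epsilon$. The class of all labelings of $[T]$ has VC dimension $T$. By Theorem~\ref{thm:classic}, the algorithm needs $\Omega((T+\log\frac1\delta)/\epsilon^2)$ instances.
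\end{proof}

\end{document}
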